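# PROGRAMMING UNDER UNCERTAINTY: SEPARABILITY AND THE COMPLEXITY OF RECOURSE UNDER NORMAL DEMAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the two-stage linear program

$$\begin{aligned}\text{Minimize}\quad & z(x)=cx+E_\xi\{Q(\xi-Tx)\}\\ \text{subject to}\quad & Ax=b,\quad x\ge 0,\\ \text{where}\quad & Q(u)=\min\{qy\mid My=u,\ y\ge 0\},\end{aligned}$$

with rational data, a bounded feasible set, and $Q$ finite everywhere. In Wets's complete problem, $M=(I,-I)$ and $Q$ is separable. We show that a weaker form of separability governs, for every pair $(M,q)$, the cost of solving the program to high accuracy when $\xi$ is normal with arbitrary covariance.

The <u>order</u> of $(M,q)$ is the least $r$ such that $Q$ is a sum of piecewise linear functions of $r$ linear forms each, up to an error in its gradient set by the working precision. Given $r$ and the $N$ columns of $M$, we construct such a sum with at most $(N+1)^{3r}$ terms. We then solve the program in time $L^{O(r)}$, where $L$ counts input bits and digits of accuracy. Conversely, every pair of order $r$ computes permanents of size $\lfloor r/2\rfloor$, through a non-uniform polynomial reduction.

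Hence, if $k\times k$ permanents require circuits of size $2^{k^{\Omega(1)}}$, an arbitrary family of second stages can be solved in quasi-polynomial time exactly when its order is polylogarithmic in length and precision. We also show that the largest order over all costs $q$ is the dimension of the largest indecomposable block of $M$.

## TABLE OF CONTENTS

I. Introduction
II. The Equivalent $r$-Separable Program
III. The Normal Distribution: A Lower Bound
IV. An Algorithm for Normal Distributions
References
Appendices I and II

## I. INTRODUCTION

We write the two-stage problem in the <u>standard form</u>

$$(1)\qquad \text{Minimize}\quad z(x)=cx+E_\xi\{Q(\xi-Tx)\}\quad\text{subject to}\quad x\in K=\{x\mid Ax=b,\ x\ge0\},$$

where $Q(u)=\min\{qy\mid My=u,\ y\ge0\}$ and $M$ is $d\times N$. The pair $(M,q)$ is the <u>recourse</u>. It lists the corrections available once the demand $\xi$ is known, together with their costs.

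Throughout, the data are rational, $K$ is non-empty and bounded, and $Q$ is finite on $R^d$. Then $N>d$, the set of prices $P=\{p\mid pM\le q\}$ is a non-empty polytope, and $Q=h_P$. Here $h_G(u)=\max\{pu\mid p\in G\}$.

We write $\lambda$ for the binary length of $(M,q)$. A normal distribution is given by its mean and its covariance, which may be singular. To <u>solve</u> (1) is to find $x\in K$ whose cost exceeds the minimum by at most a prescribed power of $1/2$. The number $L$ is the length of all the data plus that exponent. The symbol poly denotes a polynomial with absolute coefficients. We use the standard size bounds and polynomial algorithms of linear programming [15] without comment.

Wets [1] studied the <u>complete problem</u> $M=(I,-I)$, now called simple recourse. He showed that its objective is separable, so that only one-dimensional integrals occur and correlations play no part. We ask how far this can be extended, and whether any other property of the recourse can make (1) easy.

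Call a function <u>piecewise linear</u> if it is continuous and is linear on each of finitely many polyhedral cones covering its domain. Call it <u>$r$-separable</u> if it is a finite sum

$$(2)\qquad g(u)=p_0u+\sum_j g_j(Z_ju),$$

where each $g_j$ is piecewise linear and each matrix $Z_j$ has at most $r$ rows. The $g_j$ need not be convex, and their number is not restricted. Let $\|g\|$ denote the Lipschitz constant of $g$, and put

$$\delta_r=\inf\{\|Q-g\|\mid g\text{ is }r\text{-separable}\}.$$

The <u>order at precision $\ell$</u>, written $\rho(\ell)$, is the least $r\ge1$ with $\delta_r\le2^{-\ell}$. The <u>exact order</u> $\rho$ is the least $r\ge1$ with $\delta_r=0$. Thus $\rho(\ell)\le\rho\le d$. For totally unimodular $M$, the two orders agree once $\ell\ge\mathrm{poly}(\lambda)$; see (17).

A convex 1-separable function has the form $p_0u+\sum_j\alpha_j|Z_ju|$ with $\alpha_j\ge0$, as one sees after merging proportional forms. Exact order one therefore describes the complete problem, with demands $Z_j\xi$.

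For a different example, take the columns $\pm e_i$ at cost 1, and the substitutions $e_{i+1}-e_i$ at cost $3/2$. Then

$$Q(u)=\sum_i|u_i|-\tfrac12\sum_{i<d}\min(u_i^-,u_{i+1}^+).$$

The order is at most two, although the substitutions link all $d$ rows.

Our results are the following.

(3) <u>Theorem</u>: Given $(M,q)$ and $1\le r\le d$, one can compute in time $\lambda^{O(r)}$ a function $Q_r=\sum_G n_Gh_G$ with
$$\|Q-Q_r\|\le2^{4N^2}\delta_r.$$
The sum runs over at most $(N+1)^{3r}$ faces $G$ of $P$, each of dimension at most $r$. The $n_G$ are integers of length $\mathrm{poly}(\lambda)$. In particular, $Q=Q_r$ if $r\ge\rho$.

(4) <u>Theorem</u>: There is an absolute constant $C$ with the following property. Given problem (1) with $\xi$ normal, and an integer $r\ge\rho(L^C)$, one can solve (1) deterministically in time $L^{O(r)}$.

(5) <u>Theorem</u>: Let $(M,q)$ be any recourse, and let $2\le2k\le\rho(\ell)$. There is an advice string of length $\mathrm{poly}(\lambda)$, depending only on $(M,q)$ and $k$, with which the permanent of any $k\times k$ zero-one matrix can be computed in time $\mathrm{poly}(\lambda+\ell)$ by calls to a solver for (1). Every call uses this same recourse, a normal $\xi$, and a segment for $K$.

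Write $R^d$ as a direct sum of non-zero subspaces, as finely as possible, so that every column of $M$ lies in one of them. These subspaces are the <u>blocks</u> of $M$. Let $\beta(M)$ be their largest dimension.

(6) <u>Theorem</u>: For every $q$ that makes $Q$ finite, $\rho\le\beta(M)$. There are $q\ge0$ and $\ell$ with $\rho(\ell)=\beta(M)$, such that $\ell$ and the length of $q$ are polynomial in the length of $M$.

The lower bound (5) concerns high accuracy and correlated demands. Low accuracy can be reached by sampling [5], and independent demands may be easier.

Section II proves (3) and Section III proves (5). Section IV proves (4) and derives the classification of families of recourses. Theorem (6) is proved in Appendix II.

## II. THE EQUIVALENT $r$-SEPARABLE PROGRAM

The definition of $\delta_r$ gives no bound on the number of terms in (2), and $P$ may have exponentially many faces of every small dimension. We first measure non-separability by jumps of the optimal prices. We then show that the relevant jumps lie on a short list of subspaces, and we remove them one dimension at a time.

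### A. Jumps of the Prices

Let $\mathcal A$ be the set of hyperplanes spanned by columns of $M$. It has at most $H=2^N$ members. A <u>flat</u> is $R^d$ or an intersection of members of $\mathcal A$. Every subspace spanned by columns is a flat.

A point of a flat $X$ is <u>generic in $X$</u> if every member of $\mathcal A$ through that point contains $X$. The generic points of $R^d$ form finitely many open cones, the <u>chambers</u>.

Let $\mathcal V$ be the space of continuous functions that are linear on each chamber. Then $Q\in\mathcal V$, and its gradient on a chamber is a vertex of $P$. For $g\in\mathcal V$ and $w\in R^d$, the directional derivative

$$g_w(u)=\lim_{\varepsilon\downarrow0}\ [g(w+\varepsilon u)-g(w)]/\varepsilon$$

is again in $\mathcal V$. If $G$ is a face of $P$, then $(h_G)_w=h_{G(w)}$, where $G(w)$ is the face of $G$ on which $pw$ is largest.

A <u>chain</u> $\mathbf X$ of length $k$ is a sequence of flats $R^d=X_0\supset X_1\supset\dots\supset X_k$, where $X_j$ has codimension $j$. Choose $v_j\in X_{j-1}\setminus X_j$. For $w$ generic in $X_k$ and $s\in\{-1,1\}^k$, set

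$$(7)\qquad u(s)=w+\varepsilon s_kv_k+\varepsilon^2s_{k-1}v_{k-1}+\dots+\varepsilon^ks_1v_1.$$

If $a$ is the normal of a member of $\mathcal A$, the numbers $aw,av_k,\dots,av_1$ are not all zero. For small $\varepsilon>0$, the first non-zero term fixes the sign of $au(s)$. Thus $u(s)$ lies in a well-defined chamber. The <u>jump</u> of $g$ along $\mathbf X$ is

$$(8)\qquad J_{\mathbf X}g(w)=\sum_s s_1\cdots s_k\,\nabla g(u(s)).$$

For $k=0$ this is $\nabla g$. For $k>0$ it is the difference between the values, on the two sides of $X_k$, of the jump along $X_0,\dots,X_{k-1}$. It is locally constant in $w$, and another choice of the $v_j$ changes at most its sign. We write $|J_{\mathbf X}g|$ for the largest Euclidean norm of its values.

(9) <u>Proposition</u>: Let $g\in\mathcal V$ and let $\mathbf X$ have length $k$.

(a) Suppose that near $w$, the gradient $\nabla g$ is unchanged by translations along a subspace $Y$. If $J_{\mathbf X}g(w)\ne0$, then $Y\subset X_k$.

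(b) Let $w$ be generic in a flat $X$. Then $|J_{\mathbf X}g_w|\le|J_{\mathbf X}g|$. The function $J_{\mathbf X}g_w$ is zero unless $X\subset X_k$. If $X=X_k$, it is the constant $J_{\mathbf X}g(w)$.

(c) Any two values of $J_{\mathbf X}g$ differ by at most $H\max|J_{\mathbf X'}g|$, where $\mathbf X'$ runs over the extensions of $\mathbf X$ by one flat. An empty maximum is zero.

For (a), suppose that $j$ is the first index with $Y\not\subset X_j$. We may choose $v_j\in Y$. The terms of (8) that differ only in $s_j$ then cancel.

For (b), note that $\nabla g_w(u)$ depends only on the position of $u$ relative to the members of $\mathcal A$ through $w$. These all contain $X$, so by (a) the jump vanishes unless $X\subset X_k$. In that case, for $w'$ generic in $X_k$ and small $\varepsilon>0$,
$$J_{\mathbf X}g_w(w')=J_{\mathbf X}g(w+\varepsilon w').$$
The remaining assertions follow.

For (c), join the two points by a segment in $X_k$. After a small displacement of its ends, the segment crosses at most $H$ flats of codimension $k+1$, each at a generic point. Each crossing changes the value by a jump along some $\mathbf X'$.

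Fix $1\le r\le d$. Let $\gamma_r$ be the maximum of $|J_{\mathbf X}Q|$ over the chains of length $r+1$.

(10) <u>Proposition</u>: We have $\gamma_r\le2^{r+1}\delta_r$. Every chain longer than $r$ satisfies $|J_{\mathbf X}Q|\le H\gamma_r$.

Let $g$ have the form (2). For this argument only, enlarge $\mathcal A$ until every term of $g$ lies in $\mathcal V$. This does not change $|J_{\mathbf X}Q|$ for a given chain. If $\mathbf X$ has length $r+1$, then $X_{r+1}$ cannot contain the kernel of any $Z_j$. By (9a), $J_{\mathbf X}g=0$, and so
$$|J_{\mathbf X}Q|=|J_{\mathbf X}(Q-g)|\le2^{r+1}\|Q-g\|.$$
The second assertion holds because each further flat at most doubles the jump.

### B. Where the Jumps Can Occur

Replace $q_j$ by $q'_j=q_j+\eta^j$, where $\eta=2^{-\mathrm{poly}(\lambda)}$ is sufficiently small. Let $P'=\{p\mid pM\le q'\}$. This is the usual lexicographic perturbation. Each vertex of $P'$ has exactly $d$ tight constraints, and these form a feasible basis for $P$.

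For a set $I$ of columns, let $P'_I$ be the face on which their constraints are tight. If this face is non-empty, the columns of $I$ generate its normal cone. These simplicial cones form a fan covering $R^d$, and $Q$ is linear on each of them.

Fix a linear function, the <u>height</u>, which has length $\mathrm{poly}(\lambda)$ and takes distinct values at the vertices of $P'$. If $P'_I\ne\emptyset$, let $B(I)\supset I$ be the basis at its lowest vertex. Let $\mathcal L$ be the list of subspaces

$$\operatorname{span}\big((B(I)\setminus I)\cup I'\big),\qquad |I|\le r,\quad P'_I\ne\emptyset,\quad |I'|\le r.$$

Every member is a flat of codimension at most $r$. The list has at most $\min\{H,(N+1)^{2r}\}$ members, and linear programming produces it in time $\lambda^{O(r)}$.

(11) <u>Proposition</u>: Let $\mathbf X$ have length $k$, and let $J_{\mathbf X}Q(w)\ne0$. Then the cone of the fan that has $w$ in its relative interior spans $X_k$.

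Let $Y$ be the span of this cone. Near $w$, the fan is unchanged by translations along $Y$, and hence so is $\nabla Q$. By (9a), $Y\subset X_k$. On the other hand, $Y$ is a flat containing a generic point of $X_k$, so $Y\supset X_k$.

(12) <u>Proposition</u>: If $\mathbf X$ has length $k\le r$ and $J_{\mathbf X}Q$ is nowhere zero, then every flat of $\mathbf X$ belongs to $\mathcal L$.

By (11), the cones of the fan that span $X_k$ cover its generic points. They therefore cover all of $X_k$. They are the normal cones of a family of parallel $k$-dimensional faces of $P'$.

In this family, choose a face $G$ whose highest vertex $v$ is as low as possible. Let $B$ be the basis at $v$, and write $G=P'_{B\setminus I}$ with $I\subset B$ and $|I|=k$. Each edge at $v$ is obtained by releasing one constraint of $B$. The edges that release a constraint of $I$ lie in $G$, so they descend.

Suppose that the edge releasing some $j\in B\setminus I$ also descends. Then $v$ is the highest vertex of $G^+=P'_{B\setminus(I\cup\{j\})}$. The normal cone of $G^+$ is a facet of the normal cone of $G$. Since our cones cover $X_k$, a second one lies on the other side of this facet. It belongs to a face $G'\subset G^+$ of the family.

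The faces $G$ and $G'$ are parallel and distinct, so $v\notin G'$. The highest vertex of $G'$ is then lower than $v$, contrary to the choice of $G$.

Hence every edge releasing a constraint of $B\setminus I$ ascends. These are the edges of $P'_I$ at $v$, so $v$ is the lowest vertex of $P'_I$. We conclude that $B=B(I)$ and
$$X_k=\operatorname{span}(B(I)\setminus I).$$

Now let $j<k$, and let $w$ be generic in $X_k$. Since $J_{\mathbf X}Q(w)\ne0$, the jump along $X_0,\dots,X_j$ is non-zero at generic points $w'\in X_j$ arbitrarily close to $w$. For $w'$ close enough, the cone of $w$ is a face of the cone of $w'$. By (11), these two cones span $X_k$ and $X_j$. Thus $X_j$ is spanned by $X_k$ and $k-j$ columns, and it belongs to $\mathcal L$.

(13) <u>Proposition</u>: If the last flat of $\mathbf X$ is not in $\mathcal L$, then $|J_{\mathbf X}Q|\le H^{r+1}\gamma_r$.

By (10), we may assume that the length is at most $r$. Suppose the inequality fails. As long as the jump vanishes at some generic point, (9c) lets us extend the chain by one flat, losing at most a factor $H$ in the size of the jump. We cannot reach length $r+1$, since the jump would then exceed $\gamma_r$. We therefore stop at a chain of length at most $r$ whose jump is nowhere zero. By (12), all its flats are in $\mathcal L$, a contradiction.

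### C. Construction of $Q_r$

For each $X\in\mathcal L$, choose a generic point $w_X$ of length $\mathrm{poly}(\lambda)$. One may combine columns spanning $X$ with coefficients $t,t^2,\dots$, for a sufficiently large $t=2^{\mathrm{poly}(\lambda)}$. Put $g^r=Q$ and

$$(14)\qquad g^{k-1}=g^k-\sum_{X\in\mathcal L,\ \operatorname{codim}X=k}(g^k)_{w_X},\qquad k=r,r-1,\dots,0.$$

Define $Q_r=Q-g^{-1}$.

We first count the terms. The function $Q$ is linear on a neighborhood of $w_X$ in $X$. All points of $P(w_X)$ therefore define the same linear form on $X$, and $\dim P(w_X)\le r$. In particular, $P(w_X)$ has at most $(N+1)^r$ non-empty faces.

By induction, each term subtracted in (14) is an integer combination of functions $h_G$, where $G$ is a face of some $P(w_X)$. At most $(N+1)^{3r}$ faces occur. We store a face by its tight constraints, find $G(w)$ by linear programming, and collect like terms after each step. A step multiplies the sum of the absolute coefficients by at most $1+H$. This gives the bounds on time and size in (3), and it shows that $Q_r$ is $r$-separable.

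We now bound the error. Let $\sigma_k$ be the maximum of $|J_{\mathbf X}g^k|$ over the chains that are longer than $k$ or end outside $\mathcal L$. By (13), $\sigma_r\le H^{r+1}\gamma_r$. For these chains, (9b) gives
$$|J_{\mathbf X}g^{k-1}|\le(1+H)\sigma_k.$$

The other chains counted in $\sigma_{k-1}$ have length $k$ and end at some $X\in\mathcal L$. By (9b), only the term of (14) indexed by $X$ affects the jump along such a chain, and
$$J_{\mathbf X}g^{k-1}(w)=J_{\mathbf X}g^k(w)-J_{\mathbf X}g^k(w_X).$$
By (9c), this has norm at most $H\sigma_k$.

Thus $\sigma_{k-1}\le2H\sigma_k$. The chain of length zero gives $\|g^{-1}\|\le\sigma_{-1}\le(2H^2)^{r+1}\gamma_r$. Using $r+1\le N$ and (10), we obtain

$$(15)\qquad 2^{-N}\gamma_r\le\delta_r\le\|Q-Q_r\|\le2^{3N^2}\gamma_r.$$

This proves Theorem (3).

When $r\ge\rho$, problem (1) is therefore equivalent, for every distribution with a finite mean, to

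$$(16)\qquad \text{Minimize}\quad cx+\sum_Gn_G\,E_\xi\{h_G(\xi-Tx)\}\quad\text{subject to}\quad x\in K.$$

Only the mean of $\xi$ and at most $(N+1)^{3r}$ marginals of dimension at most $r$ enter this program.

(17) <u>Proposition</u>: If the vertices of $P$ have a common denominator $D$, then $\rho(\ell)=\rho$ whenever $\ell>N+\log_2D$.

By (8), either $\gamma_r=0$ or $\gamma_r\ge1/D$. Now apply (15).

### D. Earlier Approaches

1. <u>Separable programs and bounds</u>. For $M=(I,-I)$, the reduction to one-dimensional integrals is due to Wets [1]. Birge and Wets [9] use simple recourse functions to bound a general recourse from above.

2. <u>Koutschan, Ponomarchuk and Schicho's approach</u>. Iterated jumps appear in Varchenko and Gelfand [7]. In [6, Theorem III.5] they determine the least number of arguments needed to write a piecewise linear function as a combination of maxima. The proof there subtracts local parts, as (14) does, and that idea is theirs. What we add is the list $\mathcal L$, the resulting bounds on size and time in terms of the $N$ inequalities of $P$, and the error estimate (15).

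3. <u>McMullen's approach</u>. Ordering the vertices by height in (12) adapts an argument used for weights on simple polytopes [8].

## III. THE NORMAL DISTRIBUTION: A LOWER BOUND

We prove Theorem (5). Let $\nu=2k\le\rho(\ell)$. Then $\delta_{\nu-1}>2^{-\ell}$. By (15), there are a chain $\mathbf X$ of length $\nu$ and a point $w$ at which $J_{\mathbf X}Q$ has norm greater than $2^{-\ell-3N^2}$. We take a chain and a point for which this norm is largest.

Choose a coordinate vector $e$ corresponding to a component of $J_{\mathbf X}Q(w)$ of largest absolute value. With $u(s)$ as in (7), write
$$\psi(s)=e\,\nabla Q(u(s))=\sum_{I\subset\{1,\dots,\nu\}}\hat\psi_I\prod_{j\in I}s_j.$$
By (8), the coefficient $\hat\psi$ of $s_1\cdots s_\nu$ satisfies

$$(18)\qquad |\hat\psi|\ge2^{-\ell-\mathrm{poly}(\lambda)}.$$

We know nothing useful about the other $2^\nu-1$ coefficients. The task is to eliminate them with polynomially many calls to the solver.

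### A. What a Solver Can Measure

Scale the normals $a$ of $\mathcal A$ to integer vectors of length $\mathrm{poly}(\lambda)$. The chamber of $u(s)$ depends only on $s$ and the signs of the numbers $aw$ and $av_j$. We may therefore replace $w,v_1,\dots,v_\nu$ by integer vectors of length $\mathrm{poly}(\lambda)$ with the same signs. These vectors and $e$ form the advice string.

Choose $\Gamma=2^{\mathrm{poly}(\lambda)}$ that bounds all $|aw|$, $|av_j|$, $|ae|$ and all coordinates of points of $P$.

Let $W$ be a $k\times k$ zero-one matrix, and put
$$S=\begin{pmatrix}0&W\\W^{\mathsf T}&0\end{pmatrix}.$$
For $|t|\le1/(4\nu)$, let $\zeta$ be centered normal with covariance $I+tS$. Define

$$(19)\qquad \Psi(t,\tau)=E\{\psi(\operatorname{sign}(\zeta_1+\tau),\dots,\operatorname{sign}(\zeta_\nu+\tau))\}.$$

(20) <u>Proposition</u>: For rational $t\in[0,1/(4\nu)]$, $\tau\in[0,1]$ and $\omega\in(0,1)$, calls to a solver for (1) determine $\Psi(t,\tau)$ within $3\omega$. The time is polynomial in $\lambda$ and the lengths of $t,\tau,\omega$.

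Set
$$\eta=\frac{\omega}{6\nu\Gamma},\qquad\varepsilon=\frac{\eta^2}{2(\nu+1)\Gamma},\qquad\theta=\varepsilon^{\nu+1},$$
and take the normal demand
$$\xi=w+\sum_{j=1}^\nu\varepsilon^{\nu+1-j}(\zeta_j+\tau)v_j.$$
Its mean and covariance are rational. Each $\zeta_j$ is standard normal. Hence, with probability at least $1-3\nu\eta$, all the numbers $|\zeta_j+\tau|$ lie in $[\eta,1/\eta]$.

On this event, consider $a(\xi+\theta xe)$ for $0\le x\le1$. If its first non-zero term carries the power $\varepsilon^m$, that term has absolute value at least $\varepsilon^m\eta$. The later terms total at most
$$(\nu+1)\varepsilon^{m+1}\Gamma/\eta=\varepsilon^m\eta/2.$$
So $\xi+\theta xe$ stays in the chamber of $u(s)$, where $s_j=\operatorname{sign}(\zeta_j+\tau)$. The slope of $x\mapsto Q(\xi+\theta xe)$ is then $\theta\psi(s)$. Off the event, its absolute value is at most $\theta\Gamma$.

It follows that, for any trial value $\sigma$, every difference quotient of
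$$z(x)=-\theta\sigma x+E\{Q(\xi+\theta xe)\},\qquad0\le x\le1,$$
is within $\theta\omega$ of $\theta(\Psi-\sigma)$. With one slack variable, this is an instance of (1).

Solve it to accuracy $\theta\omega/2$. If $\Psi>\sigma+2\omega$, the answer has $x<1/2$. If $\Psi<\sigma-2\omega$, the answer has $x>1/2$. Bisection on $\sigma\in[-\Gamma,\Gamma]$ proves the proposition.

### B. Recovering the Permanent

Let
$$f(\tau)=e^{-\tau^2/2},\qquad F(\tau)=\int_0^\tau f(\sigma)\,d\sigma.$$
Let $\mathcal U$ be the real span of the functions $\tau^if^jF^m$ with $i\le\nu$ and $j+m\le\nu$.

(21) <u>Proposition</u>: These functions are linearly independent. For $U\in\mathcal U$, the coefficient of $f^\nu$ is a fixed rational linear combination of the first $\mathrm{poly}(\nu)$ derivatives of $U$ at zero. This combination can be computed in time $\mathrm{poly}(\nu)$.

The proof is in Appendix I.

(22) <u>Proposition</u>: The function $U(\tau)=\partial_t^k\Psi(0,\tau)$ belongs to $\mathcal U$. Its coefficient of $f^\nu$ is
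$$\kappa(W)=k!\,(2/\pi)^k\,\hat\psi\,\operatorname{per}W.$$

Let $n_t$ be the density of $\zeta$. Its Fourier transform shows that $\partial_tn_t=\mathcal Dn_t$, where $\mathcal D=\sum_{i<j}S_{ij}\partial_i\partial_j$. This is Plackett's identity [10].

At $t=0$ the coordinates of $\zeta$ are independent, and $E\{\operatorname{sign}(\zeta_j+\tau_j)\}=\sqrt{2/\pi}\,F(\tau_j)$. Hence
$$U(\tau)=\mathcal D^k\Big[\sum_I\hat\psi_I\,(2/\pi)^{|I|/2}\prod_{j\in I}F(\tau_j)\Big]_{\tau_1=\dots=\tau_\nu=\tau}.$$

For $m\ge1$, the $m$-th derivative of $F$ is $f$ times a polynomial of degree $m-1$. Every term of $\mathcal D^k$ has exactly $\nu$ differentiations, so $U\in\mathcal U$.

A term contains $f^\nu$ only if $I$ is the full set and every variable is differentiated exactly once. Such terms correspond to the ordered perfect matchings of the bipartite graph of $W$. There are $k!\operatorname{per}W$ of them, which proves the proposition.

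It remains to obtain derivatives of $\Psi$ from its values. The integral defining $\Psi$ is holomorphic for complex $|t|\le1/(4\nu)$ and $|\tau|\le1$, and it is bounded there by $\Gamma2^{O(\nu)}$. To see this, diagonalize $S$ orthogonally. Each resulting complex variance is within $1/4$ of 1, and the shift has squared norm at most $\nu$. The modulus of the density therefore has integral $2^{O(\nu)}$.

By Cauchy's estimates, a mixed difference quotient with small step $h$ approximates $\partial_t^k\partial_\tau^j\Psi(0,0)$ within $h\Gamma2^{\mathrm{poly}(\nu)}$, for every $j\le\mathrm{poly}(\nu)$. Errors in the values of $\Psi$ are multiplied by at most $(2/h)^{k+j}$.

Choose first $h$ and then $\omega$ of the form $2^{-\mathrm{poly}(\lambda+\ell)}$. Propositions (20), (21) and (22) then give $\kappa(W)$ to any prescribed polynomial number of digits. Do the same for the identity matrix $I_k$. By (18), $|\kappa(I_k)|\ge2^{-\ell-\mathrm{poly}(\lambda)}$. Rounding the quotient
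$$\kappa(W)/\kappa(I_k)=\operatorname{per}W\le k!$$
gives the permanent. This proves Theorem (5).

The advice is sometimes explicit. For $Q(u)=\max(0,u_1,\dots,u_\nu)$, take $w=0$, $v_j=e_j$ and $e=e_1$. Then $\psi$ is the indicator of a single point, and the reduction is uniform.

### C. Earlier Approaches

Dyer and Stougie [2], and Hanasusanto, Kuhn and Wiesemann [3], prove #P-hardness of two-stage programs by constructing suitable second stages. Buchheim [4] studies the complexity of programs with a small second stage. In Theorem (5) the second stage is given to us, and the permanent is encoded in the distribution. Lower bounds that hold for every structure of large width have precedents in graphical models [12] and constraint satisfaction [13].

## IV. AN ALGORITHM FOR NORMAL DISTRIBUTIONS

### A. The Algorithm

We may assume that $r\le d$.

(23) <u>Proposition</u>: Let $G$ be a face of $P$ of dimension $k\le r$, and let $x$ be rational of length $\mathrm{poly}(L)$. Then $E\{h_G(\xi-Tx)\}$ can be computed to $\mathrm{poly}(L)$ digits in time $L^{O(r)}$.

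The case $k=0$ is immediate. Otherwise, write $h_G(u)=p_0u+h(Zu)$, where $p_0$ is a vertex of $G$ and the $k$ rows of $Z$ span the directions of $G$. Here $h$ is the support function of a polytope in $R^k$ with at most $N$ facets. Its Lipschitz constant is at most $2^{\mathrm{poly}(L)}$. A lexicographic perturbation divides $R^k$ into at most $N^k$ simplicial cones on which $h$ is linear. We find them by enumerating bases.

Factor the covariance of $Z\xi$ as $R_0D_0R_0^{\mathsf T}$, with $R_0$ rational and non-singular and $D_0$ diagonal. Approximate the square roots of the diagonal entries by positive rationals. Within the permitted error, this replaces $Z(\xi-Tx)$ by $\mu+R\zeta$, where $R$ is rational and non-singular and $\zeta$ is standard normal in $R^k$.

Restrict $\zeta$ to a cube of side $\mathrm{poly}(L)$, and replace each factor $e^{-\zeta_i^2/2}$ by a Taylor polynomial of degree $\mathrm{poly}(L)$. Both errors can be made $2^{-\mathrm{poly}(L)}$.

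We are left with a polynomial in $k$ variables, of degree $\mathrm{poly}(L)$, on each of at most $N^k$ rational polytopes. Each polytope has at most $3k$ facets, so its barycentric subdivision has at most $(3k)^k$ simplices. On each simplex, an affine substitution and termwise integration give the exact integral in time $L^{O(r)}$. Finally, multiply by an approximation of $(2\pi)^{-k/2}$. This proves the proposition.

The algorithm now has three parts.

1. Construct $Q_r$ by (14).
2. Evaluate $cx+E\{Q_r(\xi-Tx)\}$ by (23) whenever a value of $z(x)$ is required.
3. Minimize $z$ over $K$ by the ellipsoid method.

For the last part we use [14, Theorem 4.3.13]. It minimizes, in the weak sense and in oracle-polynomial time, a convex function given by approximate values over a convex body with a membership test and known inner and outer balls. We apply it in the affine hull of $K$. Since $z$ has Lipschitz constant $2^{\mathrm{poly}(L)}$, a small contraction toward the center turns the weak solution into a feasible one.

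The method asks for $\mathrm{poly}(L)$ digits of $z$, at points of length $\mathrm{poly}(L)$. At such a point, replacing $Q$ by $Q_r$ causes an error of at most
$$\|Q-Q_r\|\;E|\xi-Tx|\le2^{\mathrm{poly}(L)}\delta_r.$$
This is within the tolerance if $\delta_r\le2^{-L^C}$ and $C$ is a sufficiently large absolute constant. Theorem (4) follows.

### B. Summary: The Classification

In this subsection, the problems of a family are all instances of (1) with a recourse from the family and an arbitrary normal $\xi$. <u>Quasi-polynomial</u> time means $2^{(\log L)^{O(1)}}$.

Let $\mathrm{Per}(k)$ be the least size of a Boolean circuit for the permanent of $k\times k$ zero-one matrices. Computing this permanent is #P-complete [11]. By the <u>permanent hypothesis</u> we mean that, for some $\alpha>0$, one has $\mathrm{Per}(k)\ge2^{k^\alpha}$ for all large $k$.

(24) <u>Corollary</u>: Consider any family of recourses.

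(a) If $\rho$ is bounded on the family, its problems are solvable in polynomial time.

(b) If $\rho(\ell)\le(\log(\lambda+\ell))^{O(1)}$, uniformly over the family and over $\ell$, its problems are solvable in quasi-polynomial time.

(c) Under the permanent hypothesis, the condition in (b) is also necessary.

Parts (a) and (b) follow from (4). For (c), fix a member of the family and a precision $\ell$ with $\rho(\ell)\ge2$. Insert a quasi-polynomial solver in (5), fix the advice, and convert the computation to a circuit. This gives
$$\mathrm{Per}(\lfloor\rho(\ell)/2\rfloor)\le2^{(\log(\lambda+\ell))^{O(1)}},$$
and the hypothesis yields the required bound.

If $\mathrm{Per}(k)\ge2^{\Omega(k)}$, the same argument shows that polynomial time forces $\rho(\ell)=O(\log(\lambda+\ell))$. We do not decide polynomial solvability for general families whose order lies between constant and logarithmic.

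(25) <u>Corollary</u>: Consider any family of matrices $M$, with the costs $q$ part of the input. Under the permanent hypothesis, its problems are solvable in quasi-polynomial time if and only if $\beta(M)$ is polylogarithmic in the length of $M$.

This follows from (6) and (24).

For families obtained by adding activities to the complete problem, a closure assumption removes the intermediate range. Call a matrix <u>connected</u> if the bipartite graph of its non-zero entries is connected.

(26) <u>Corollary</u>: Let $\mathcal M$ be a set of matrices with entries in a fixed finite set of rationals, closed under taking submatrices. Consider the problems with $M=(I,-I,M_0)$, where $M_0\in\mathcal M$ and $q$ is part of the input. If the connected members of $\mathcal M$ have boundedly many rows, these problems are solvable in polynomial time. Otherwise they are #P-hard under non-uniform polynomial-time Turing reductions.

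The blocks of $M$ are the coordinate subspaces given by the connected components of $M_0$. The first assertion therefore follows from (4) and (6).

In the second case, fix $k$. Within a sufficiently large connected member, start from one row and add one row at a time, using at most one new column for each. This gives a connected member with $2k$ rows and fewer than $2k$ columns. The corresponding $M$ has length $\mathrm{poly}(k)$, and $\beta(M)=2k$. Now apply (6) and (5).

## REFERENCES

[1] R. Wets, "Programming Under Uncertainty: The Complete Problem", Boeing Scientific Research Laboratories, Mathematical Note No. 370, 1964.

[2] M. Dyer and L. Stougie, "Computational Complexity of Stochastic Programming Problems", Mathematical Programming, Vol. 106, 2006.

[3] G. A. Hanasusanto, D. Kuhn and W. Wiesemann, "A Comment on 'Computational Complexity of Stochastic Programming Problems'", Mathematical Programming, Vol. 159, 2016.

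[4] C. Buchheim, "On the Complexity of Two-Stage Stochastic Linear Optimization with Small Second Stage", arXiv:2605.25028, 2026.

[5] A. Shapiro and A. Nemirovski, "On Complexity of Stochastic Programming Problems", in Continuous Optimization, Springer, 2005.

[6] C. Koutschan, A. Ponomarchuk and J. Schicho, "Representing Piecewise-Linear Functions by Functions with Minimal Arity", arXiv:2406.02421.

[7] A. N. Varchenko and I. M. Gelfand, "Heaviside Functions of a Configuration of Hyperplanes", Functional Analysis and Its Applications, Vol. 21, 1987.

[8] P. McMullen, "On Simple Polytopes", Inventiones Mathematicae, Vol. 113, 1993.

[9] J. R. Birge and R. Wets, "Sublinear Upper Bounds for Stochastic Programs with Recourse", Mathematical Programming, Vol. 43, 1989.

[10] R. L. Plackett, "A Reduction Formula for Normal Multivariate Integrals", Biometrika, Vol. 41, 1954.

[11] L. G. Valiant, "The Complexity of Computing the Permanent", Theoretical Computer Science, Vol. 8, 1979.

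[12] V. Chandrasekaran, N. Srebro and P. Harsha, "Complexity of Inference in Graphical Models", Proceedings of UAI, 2008.

[13] D. Marx, "Can You Beat Treewidth?", Theory of Computing, Vol. 6, 2010.

[14] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[15] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[16] M. Rosenlicht, "Integration in Finite Terms", American Mathematical Monthly, Vol. 79, 1972.

## APPENDIX I

We prove (21) by bounding orders of vanishing with a Wronskian, a standard device in transcendence theory.

The function $f$ is transcendental over the rational functions. By Liouville's theorem [16], $F$ is not elementary, so it is not algebraic over the field generated by $\tau$ and $f$. Thus $\tau,f,F$ are algebraically independent. In particular, the $n\le(\nu+1)^3$ monomials spanning $\mathcal U$ are linearly independent.

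Their Wronskian $\Omega$ is therefore non-zero. It is a polynomial in $\tau,f,F$, formed by the rules
$$\tau'=1,\qquad f'=-\tau f,\qquad F'=f.$$

Adding a constant to $F$ respects these rules and transforms the monomials by a triangular matrix with unit diagonal. It leaves $\Omega$ unchanged, so $\Omega$ does not contain $F$. Differentiation preserves the total degree in $(f,F)$, and it raises the degree in $\tau$ by at most one. Hence $\Omega$ is a power of $f$ times a polynomial in $\tau$ of degree at most $n(\nu+n)$.

Suppose that a non-zero $U\in\mathcal U$ vanishes to order $m$ at zero. Using $U$ as one member of a basis shows that $\Omega$ vanishes to order at least $m-n+1$. Since $f(0)=1$, we obtain $m<n(\nu+n+1)$.

The linear map from the coefficients of $U$ to its first $n(\nu+n+1)$ derivatives at zero, starting with $U(0)$, is therefore injective. Its matrix has integer entries of length $\mathrm{poly}(\nu)$, which are computed from the rules above. Gaussian elimination gives a rational left inverse in polynomial time.

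## APPENDIX II

We prove Theorem (6). The second stage splits over the blocks, so $\rho\le\beta(M)$.

For the converse, let $V$ be a block of dimension $\beta(M)$. Its columns span it positively. Give cost zero to the columns of all other blocks.

Write $\Delta_vg(u)=g(u+v)-g(u)$. Call a function on a non-zero subspace <u>essential</u> if no product of differences, with non-zero steps in that subspace, annihilates it. An essential function on $V$ is not $(\dim V-1)$-separable. Indeed, a step in the kernel of $Z_j$ removes the $j$-th term of (2), and two further differences remove the linear term.

We choose columns and their costs in stages. At each stage, the chosen columns span a subspace $V'\subset V$ positively and define a recourse function $Q'$ on it. We maintain that $Q'$ is essential if $V'\ne0$. We start with $V'=0$ and $Q'=0$.

**Choice of new columns.** Suppose that $V'\ne V$, and let $O$ be the set of columns of the block that lie outside $V'$. Their images span $V/V'$ positively. The cone
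$$\Big\{\alpha\in R^O\ \Big|\ \alpha\ge0,\ \sum_j\alpha_jM_j\in V'\Big\}$$
therefore contains a strictly positive vector. Its extreme rays consequently span all the linear relations among these images.

If $V'\ne0$, then $V'\cap\operatorname{span}O\ne0$, since otherwise the block would split. Hence some extreme ray $\alpha$ gives
$$v=\sum_j\alpha_jM_j\in V'\setminus\{0\}.$$
If $V'=0$, take any extreme ray, so that $v=0$.

Let $I$ be the support of $\alpha$. Then $|I|\ge2$, and $\alpha$ is, up to scale, the only relation among the columns of $I$ modulo $V'$. Put $a_j=\alpha_jM_j$ and $V''=V'+\operatorname{span}\{a_j\mid j\in I\}$. Every $u\in V''$ can be written
$$u=u'+\sum_{j\in I}u_ja_j,\qquad u'\in V',$$
uniquely up to the substitution $u'\to u'+tv$, $u_j\to u_j-t$.

Charge $\Lambda$ per unit of $a_j$, where $\Lambda$ is an integer larger than $\|Q'\|\,|v|$. Feasibility requires $t\le\min_ju_j$, and the largest such $t$ is optimal. The new recourse function is

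$$(27)\qquad Q''(u)=\Lambda\sum_{j\in I}u_j+\phi\big(\min_{j\in I}u_j\big),\qquad\phi(t)=Q'(u'+tv)-\Lambda|I|t.$$

It is finite on $V''$.

**The new function is essential.** Let $g=\big(\prod_{j\in I}\Delta_{a_j}\big)Q''$. These differences remove the first term of (27). On a bounded range of the $u_j$, the second term is a constant plus $\int_{t_0}^\infty\phi'(t)\prod_j1[t<u_j]\,dt$, for sufficiently small $t_0$. Therefore
$$g(u)=\int\phi'(t)\prod_{j\in I}1[u_j\le t<u_j+1]\,dt.$$
Thus $g$ vanishes beyond a bounded distance from $V'$, and on $V'$ it equals $\Delta_vQ'-\Lambda|I|$.

Suppose that a product of differences annihilates $Q''$. It then annihilates $g$. A difference whose step lies outside $V'$ is injective on the functions supported within a bounded distance of $V'$, and every difference preserves that class. So the product $\mathcal D'$ of the factors whose steps lie in $V'$ already annihilates $g$.

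If $V'=0$, then $\mathcal D'$ is the identity, and this contradicts $g(0)=-\Lambda|I|$. Otherwise, restrict to $V'$ and apply $\Delta_v$. We obtain $\Delta_v^2\mathcal D'Q'=0$, contrary to the induction hypothesis. Hence $Q''$ is essential.

**Conclusion.** After at most $d$ stages we reach $V$. Give each unused column $M_j$ of the block a cost equal to the value of the constructed function at $M_j$. This does not change the function. The restriction of $Q$ to $V$ is essential, so (3) gives $\rho=\beta(M)$.

At each stage, $\alpha$ and the linear maps $u\mapsto(u',u_j)$ can be chosen with length polynomial in that of $M$, because $V'$ and $V''$ are spanned by columns. Take each $\Lambda$ as small as permitted. By (27), a stage then multiplies both a bound on the Lipschitz constant and a common denominator of the linear pieces by numbers of polynomial length.

Thus $q$ has polynomial length, and the vertices of $P$ have a common denominator of polynomial length. By (17), $\rho(\ell)=\beta(M)$ for some $\ell$ polynomial in the length of $M$.
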